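\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand\EXP{\mathbb{E}}
\newcommand\PR{\mathbb{P}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newcommand\dd{\mathbf{d}}
\newcommand\IND{\mathbb{I}}
\newcommand\TT{\mathcal{T}}

\begin{document}

\title{Undecidability of the fundamental limits of remote estimation of
integer-valued autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor observes a scalar autoregressive process on the integers and decides
when to send its state to an estimator. For symmetric and unimodal
innovations, Chakravorty and Mahajan described the optimal trade-off between
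distortion and transmissions by finite matrix formulas. We show that no exact
algorithmic description extends to all symmetric innovations. Fix a nonzero
integer gain $a$, a rational discount factor or the average cost criterion, and
a rational-valued, even, strictly increasing distortion; a random walk with
squared error is an example. Given a symmetric rational innovation law on a
fixed finite interval, it is undecidable whether the Kalman-like estimator is
optimal, whether the optimal cost is below a fixed level, and whether the
distortion-transmission function (with shared randomization) is below a fixed
level. For $|a|\ge 220$, this remains true for symmetric \emph{unimodal} laws.
For $|a|\ge 30$, we construct a symmetric unimodal law whose optimal cost has
a dense set of corner points in an interval. Thus the characterization stated
for the unimodal class fails at large gains. The obstruction concerns exact
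answers: for computable distortions, the optimal cost can be approximated to
any accuracy.
\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

When packets are expensive, a sensor stays silent most of the time, and its
silence tells the receiver something about the source. For instance, a walk
with steps $\pm1$ is tracked without error if only the downward steps are
reported. The best use of silence is a joint design problem for the sensor and
the receiver. It has a remarkably simple answer for certain autoregressive
sources, and this paper asks how far such answers can extend.

In~\cite{HMY,LM,NBTV}, majorization is used to show that, for random walks with
symmetric unimodal steps and for scalar Gauss--Markov sources, the receiver may
simply propagate the last received value. This is the \emph{Kalman-like}
estimator. The sensor transmits when the prediction error reaches a threshold.

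In~\cite{CM}, Chakravorty and Mahajan combine this structure with renewal
theory to evaluate two limits: the optimal cost $C^*_\beta(\lambda)$ when a
packet costs $\lambda$, and the least distortion $D^*_\beta(\alpha)$ at
transmission rate $\alpha$. Their Model~A is the recursion $X_{t+1}=aX_t+W_t$
on the integers, with symmetric unimodal innovations. For it they state that
both limits are piecewise linear, and they give the corner points by matrix
formulas. Later work carries the threshold structure to unreliable
channels~\cite{CM2,DSB}.

Less is known without unimodality. In~\cite{MH}, an iterative design is shown
numerically to improve on the Kalman-like estimator for bimodal noise, and
in~\cite{AMB} estimators that exploit silence are learned. One may hope that
the formulas of~\cite{CM} survive with a better estimator, or at least that
some test on the innovation law tells when the Kalman-like estimator is
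optimal. We show that neither hope can be realized by an algorithm.

The closest negative results concern probabilistic finite
automata~\cite{Paz,Claus,BC,Rote} and unobservable Markov decision
processes~\cite{MHC}, whose threshold problems are undecidable. There, each
action has its own freely chosen transition matrix. Computability of remote
estimation has also been studied in~\cite{BBD}, where the difficulty comes from
the zero-error capacity of a noisy channel. In our setting the channel is
perfect, and the only input is the law of one integer random variable. All the
actions of the receiver are shifts of that law, no shift can be forbidden, and
for a random walk all the resulting matrices are Toeplitz. To our knowledge, no
undecidability result was known for this model.

We borrow several tools. The encoding of Post's correspondence problem by
matrices is that of~\cite{Paterson,Claus,BC}. Hiding signed matrices in small
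perturbations of a positive rank-one matrix is due to
Turakainen~\cite{Turakainen}. Irrational rotations are a classical source of
aperiodicity in probabilistic automata~\cite{Paz}. Ye and Lim~\cite{YL} showed
that products of Toeplitz matrices can be arbitrary, and we follow them in
checking a rank condition at one point to obtain it generically. The new work
lies in building innovation laws under which an \emph{optimal} pair of
strategies is forced to multiply the intended matrices.

\subsection{Contributions}

The gain $a$, a rational discount factor $\beta\in(0,1]$, and a
rational-valued, even, strictly increasing distortion are fixed throughout.
Only the innovation law varies.
\begin{enumerate}
\item For every $a\ne0$, exact comparison of $C^*_\beta(\lambda)$ or
  $D^*_\beta(\alpha)$ with a given level is undecidable for symmetric laws of
  bounded support. So is optimality of the Kalman-like estimator. The laws may
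  be taken arbitrarily close in total variation to uniform laws.
\item For $|a|\ge220$, the same questions are undecidable within Model~A.
\item For $|a|\ge30$, Model~A contains a law for which neither limit is
  piecewise linear.
\end{enumerate}
The statements on $D^*_\beta$ allow shared randomization. We also show that
$C^*_\beta(\lambda)$ can be approximated whenever the distortion is computable.
Hence undecidability cannot be strengthened to uncomputability of this value.

\subsection{Notation}

For a positive integer $K$, let $S=\{-K,\dots,K\}$ and $s=2K+1$. Vectors and
matrices are indexed by $S$ unless another size is given. The row of ones is
$\one$, the unit rows are $\delta_e$, and the matrix of ones is $J$. Linear
maps act on rows from the right. A tilde denotes reflection:
$\tilde\mu_n=\mu_{-n}$ and $\tilde F(e,n)=F(-e,-n)$. A row is \emph{even} if
$\tilde\mu=\mu$. ``Within $\eta$'' refers to the largest difference of entries.
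A \emph{belief} is a nonzero nonnegative row, not necessarily normalized. It is
\emph{$\eta$-close} to $\nu$ if one of its positive multiples is within $\eta$
of $\nu$. Indicators are written $\IND\{\cdot\}$.

\section{Model and problem formulation}

\subsection{Model}

The source starts at $X_0=0$ and obeys
\[
  X_{t+1}=aX_t+W_t ,
\]
where $a\in\Z$ and the $W_t$ are independent with a common probability mass
function (pmf) $p$ on $\Z$. Every pmf in this paper is rational, finitely
supported, and symmetric, that is, $p(x)=p(-x)$. If also $p(x)\ge p(x+1)$ for
all $x\ge0$ and $p(0)<1$, the source belongs to \emph{Model~A} of~\cite{CM}.

The sensor chooses $U_t=f_t(X_{0:t},U_{0:t-1})\in\{0,1\}$. The receiver sees
$Y_t=X_t$ if $U_t=1$ and a blank otherwise, and it outputs
$\hat X_t=g_t(Y_{0:t})\in\Z$. The distortion is $d(X_t-\hat X_t)$, where
$d\colon\Z\to\Q$ is even and strictly increasing on the nonnegative integers,
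and $d(0)=0$.

The \emph{Kalman-like estimator} $g^*$ starts at $\hat X_0=0$. It sets
$\hat X_t=X_t$ when $U_t=1$ and $\hat X_t=a\hat X_{t-1}$ otherwise. A
\emph{threshold strategy} transmits when $|X_t-a\hat X_{t-1}|$ reaches a fixed
level.

The strategies $f$ and $g$ may also depend on a shared random seed that is
independent of the source. Our lower bounds allow the seed. Our constructions
use it only to mix two strategies in the constrained problem, so the results on
costly communication hold with or without it.

Replacing $X_t$ by $(-1)^tX_t$ changes $a$ to $-a$ and preserves the problem.
We therefore take $a>0$ in the proofs of the theorems.

\subsection{Performance measures}

Let $\beta\in(0,1]$ be rational. For $\beta<1$, put
\[
  D_\beta=(1-\beta)\EXP\sum_{t\ge0}\beta^t d(X_t-\hat X_t),\qquad
  N_\beta=(1-\beta)\EXP\sum_{t\ge0}\beta^t U_t .
\]
For $\beta=1$, replace each normalized sum by the upper limit of the expected
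time averages.

\subsection{Problem formulations}

The two problems are those of~\cite{CM}.

\begin{problem}[Costly communication]
For $\lambda>0$, let $C_\beta(f,g;\lambda)=D_\beta(f,g)+\lambda N_\beta(f,g)$.
Determine $C^*_\beta(\lambda)=\inf_{f,g}C_\beta(f,g;\lambda)$.
\end{problem}

\begin{problem}[Constrained communication]
For $\alpha\in(0,1)$, determine the distortion-transmission function
$D^*_\beta(\alpha)=\inf\{D_\beta(f,g):N_\beta(f,g)\le\alpha\}$.
\end{problem}

\section{The main results}

\subsection{Hard classes of innovations}

A \emph{Post instance} consists of five pairs $(\mathsf u_i,\mathsf v_i)$,
$1\le i\le5$, of words over $\{1,2\}$. A \emph{solution} is a nonempty sequence
$i_1\dots i_n$ with
$\mathsf u_{i_1}\cdots\mathsf u_{i_n}=\mathsf v_{i_1}\cdots\mathsf v_{i_n}$.
Neary proved that no algorithm decides whether a Post instance has a
solution~\cite[Theorem~11]{Neary}; see also the small correction
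in~\cite[Section~2.8]{Rote}.

\begin{definition}\label{def:hard}
Fix $a$, $\beta$ and $d$. A class of pmfs is \emph{hard} if there are rationals
$\lambda>0$, $\alpha\in(0,1)$, $C_0$, $D_0$, an integer $H_0$, and an algorithm
that maps each Post instance to a pmf in the class, supported in $[-H_0,H_0]$,
with the following properties.
\begin{enumerate}
\item $\min_f C_\beta(f,g^*;\lambda)=C_0$, and a threshold strategy attains the
  minimum.
\item If the instance has no solution, then $C^*_\beta(\lambda)=C_0$ and
  $D^*_\beta(\alpha)=D_0$.
\item If it has a solution, then $C^*_\beta(\lambda)<C_0$ and
  $D^*_\beta(\alpha)<D_0$.
\end{enumerate}
\end{definition}

\subsection{Main result for symmetric innovations}

\begin{theorem}\label{thm:sym}
For every $a\neq0$, every $\beta$ and $d$ as above, and every $\epsilon>0$, the
following class is hard: the symmetric pmfs within total variation distance
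$\epsilon$ of a uniform law on an interval $\{-H,\dots,H\}$.
\end{theorem}
Section~\ref{sec:sym} contains the proof. The condition $a\ne0$ is needed,
because for $a=0$ the problem splits into identical one-step problems.

\subsection{Main results for Model~A}

\begin{theorem}\label{thm:uni}
For $|a|\ge220$ and every $\beta$ and $d$ as above, the class of symmetric
unimodal pmfs is hard.
\end{theorem}

Together with Neary's theorem, these results give the following.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:sym} or Theorem~\ref{thm:uni}, no algorithm
with input $p$ decides whether $C^*_\beta(\lambda)<C_0$, whether
$D^*_\beta(\alpha)<D_0$, or whether the Kalman-like estimator is optimal at
price~$\lambda$.
\end{corollary}

A \emph{renewal strategy} repeats the same rule after each transmission (see
Section~\ref{sec:renewal}). Its receiver is described by integer \emph{offsets}
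$b_1,b_2,\dots$: at the $i$-th consecutive silent step, it sets
$\hat X_t=a\hat X_{t-1}+b_i$. The Kalman-like estimator has all offsets zero.

\begin{theorem}\label{thm:dense}
For $|a|\ge30$ and every $\beta$ and $d$ as above, there are a symmetric
unimodal pmf and a nondegenerate interval of prices such that:
\begin{enumerate}
\item the corner points of $C^*_\beta$ are dense in that interval;
\item $D^*_\beta$ has infinitely many linear pieces, with distinct slopes, in
  $[\beta/4,1)$;
\item at each price in the interval, some renewal strategy is optimal, but no
  optimal renewal strategy has eventually periodic offsets.
\end{enumerate}
\end{theorem}
Section~\ref{sec:uni} contains the proofs of Theorems~\ref{thm:uni}
and~\ref{thm:dense}.

\subsection{Approximation of the optimal cost}

\begin{proposition}\label{prop:approx}
Suppose that $d$ is computable. Given $p$, a rational $\lambda>0$ and an
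integer $T\ge1$, one can compute a rational $C^{(T)}$ with
$C^{(T)}-\lambda/T\le C^*_\beta(\lambda)\le C^{(T)}$.
\end{proposition}
This is proved in Section~\ref{sec:renewal}.

\section{Salient features and discussion}

\subsection{Comparison with the known structural result}

Theorems~1, 3 and~4 of~\cite{CM} assert optimality of $g^*$ and piecewise
linearity in Model~A for every integer $a$. Theorems~\ref{thm:uni}
and~\ref{thm:dense} contradict these assertions for large $|a|$. The
discrepancy has a simple origin. For Model~A, the structural result is taken
from~\cite{NBTV}, whose discrete source has $a=1$. That argument needs the
conditional law of the state to stay unimodal. Multiplication by an integer
with $|a|\ge2$ leaves gaps in the support and destroys this property. Our
results do not affect the structural result for Model~A with $|a|\le1$, or for
the real-valued Model~B of~\cite{CM}.

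\subsection{What is ruled out}

By Corollary~\ref{cor}, a cleverer estimator cannot restore the formulas
of~\cite{CM} on these classes. Any procedure that returned the limits as exact
rational or algebraic numbers would solve Post's problem. Likewise, no finite
system of polynomial inequalities with integer coefficients in
$p(0),\dots,p(H_0)$ characterizes optimality of $g^*$, even for a random walk
with squared error.

The supports in our constructions are large, and the gains over $g^*$ are very
small. By Proposition~\ref{prop:approx}, the latter is unavoidable in a hard
class: a computable positive lower bound on the gain would make the comparison
decidable.

\section{Preliminary results}

\subsection{Renewal relationships}\label{sec:renewal}

A \emph{cycle rule} consists of integers $\hat x_0=0,\hat x_1,\dots$ and a
stopping time $\tau\ge1$ of the source. Its offsets are
$b_t=\hat x_t-a\hat x_{t-1}$. Put
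\[
  L=\EXP\sum_{t<\tau}\beta^t d(X_t-\hat x_t),\qquad
  M=\EXP\sum_{t<\tau}\beta^t .
\]
When both are finite, the rule defines a renewal strategy as follows. Let $t_0$
be the time of the last transmission, or $0$ if there has been none. The sensor
applies $\tau$ to the process $X_{t_0+t}-a^tX_{t_0}$, and until it transmits,
the receiver outputs $a^tX_{t_0}+\hat x_t$.

For $\rho\in\R$, let $\Lambda_T(\rho)$ be the supremum of $\rho M-L$ over cycle
rules with $\tau\le T$, and let $\Lambda(\rho)=\sup_T\Lambda_T(\rho)$. Define
$\Lambda^0(\rho)$ in the same way, with all offsets equal to zero.

\begin{lemma}\label{lem:renewal}
Let $\lambda>0$.
\begin{enumerate}
\item A renewal strategy has $D_\beta=L/M$ and
  $N_\beta=1/M-(1-\beta)=\EXP[\beta^\tau]/M$, and for $\beta=1$ the upper
  limits are limits. Hence, for every $\rho$,
  \begin{equation}\label{eq:cost}
    C_\beta=\rho-(1-\beta)\lambda+\frac{\lambda-(\rho M-L)}{M}.
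  \end{equation}
\item If $\Lambda(\rho)\le\lambda$, every pair $(f,g)$ has
  $C_\beta\ge\rho-(1-\beta)\lambda$. If $\Lambda^0(\rho)\le\lambda$, the same
  bound holds for every pair $(f,g^*)$.
\item If $\Lambda_T(\rho)\le\lambda$, every pair has
  $C_\beta\ge\rho-(1-\beta)\lambda-\lambda/T$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part 1) is the calculation of~\cite[Theorem~2]{CM}. For $\beta<1$, solve
$D_\beta=(1-\beta)L+\EXP[\beta^\tau]D_\beta$ and
$N_\beta=\EXP[\beta^\tau](1-\beta+N_\beta)$, using
$\EXP[\beta^\tau]=1-(1-\beta)M$. For $\beta=1$, apply the renewal-reward
theorem.

For 2), fix the seed and a horizon $n$. Cut $\{0,\dots,n-1\}$ into pieces that
begin at time $0$ and at the transmissions. Condition on the history up to the
start $t_0$ of a piece. Then $X_{t_0+t}-a^tX_{t_0}$ is a copy of the source,
the estimates under continued silence are fixed numbers, and the length of the
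piece is a bounded stopping time. Replacing $\hat X_{t_0}$ by $X_{t_0}$ can
only lower the distortion. So the sum of $\beta^t(\rho-d(X_t-\hat X_t))$ over
the piece has conditional mean at most
$\beta^{t_0}\Lambda(\rho)\le\beta^{t_0}\lambda$. Adding the pieces gives
\[
  \EXP\sum_{t<n}\beta^t\bigl(\rho-d(X_t-\hat X_t)\bigr)
  \le\lambda+\lambda\,\EXP\sum_{t<n}\beta^tU_t .
\]
Average over the seed, normalize, and let $n\to\infty$. Under $g^*$, every
piece has zero offsets, so $\Lambda^0$ may replace $\Lambda$.

For 3), cut also at the positive multiples of $T$. After normalization, this
adds at most $\lambda(1-\beta)\beta^T/(1-\beta^T)\le\lambda/T$ if $\beta<1$,
and at most $\lambda/T$ if $\beta=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:approx}]
Moving $\hat x_t$ into the smallest interval that contains the support of $X_t$
does not increase $L$. Thus the least cost $C^{(T)}$ of a renewal strategy with
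$\tau\le T$ is a minimum over a finite computable list. Put
$\rho=C^{(T)}+(1-\beta)\lambda$. By~\eqref{eq:cost},
$\Lambda_T(\rho)\le\lambda$, and part 3) of the lemma applies.
\end{IEEEproof}

\subsection{Reduction to matrix products}

Fix $K$ and put $\Gamma=(a+1)K$. A \emph{profile} with parameters
$(R,\bar q,q_\infty)$ is an even function $q\colon\Z\to\Q\cap[0,\bar q]$ that
equals $q_\infty>0$ for $|x|>R$. A small rational $\gamma>0$ turns it into a
pmf. Let $H$ be the largest integer with $\gamma\sum_{|x|<H}q(x)\le1$. Set
$p(x)=\gamma q(x)$ for $|x|<H$, and divide the remaining mass equally between
$H$ and $-H$. Then $p\le\gamma q$. For small $\gamma$,
\[
  R+2\Gamma+1<H\le R+1+1/(\gamma q_\infty),
\]
and $p$ is unimodal if $q$ is.

For $d(K)<\rho<d(K+1)$, define the columns $\dd=(d(n))_{n\in S}$ and
$r=(\rho-d(n))_{n\in S}$. The column $r$ is positive. Its largest entry is
$r_0=\rho$ and its smallest is $r_K$. Put $z=\beta\gamma$ and
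\begin{align}
  Q_b(e,n)&=q(n+b-ae),\qquad e,n\in S,\ b\in\Z,\notag\\
  V(\mu)&=\max_{b_1,b_2,\dots}\ \sum_{t\ge0}z^t\,\mu Q_{b_1}\cdots Q_{b_t}\,r .
  \label{eq:V}
\end{align}
Every matrix $Q_b$ already occurs with $|b|\le R+\Gamma+1$. For small $\gamma$
the series converges uniformly, so the maximum exists and
\begin{equation}\label{eq:bellman}
  V(\mu)=\mu r+z\max_bV(\mu Q_b).
\end{equation}
On nonnegative rows, $V$ is positively homogeneous and strictly increasing in
each entry. Since $Q_{-b}=\tilde Q_b$, we also have $V(\tilde\mu)=V(\mu)$.

Given $\sigma>0$, call an offset $b$ \emph{dominated} at a belief $\mu$ if
$\mu Q_br\le\mu Q_{b'}r-\sigma\|\mu\|_1$ for some $b'$. The \emph{exit rule}
with given offsets is the cycle rule with
$\tau=\min\{t:|X_t-\hat x_t|>K\}$.

\begin{lemma}\label{lem:matrix}
Fix $K$, $(R,\bar q,q_\infty)$, $\sigma>0$, and a compact interval
$I\subset(d(K),d(K+1))$. For all sufficiently small $\gamma$, the following
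hold for every profile with these parameters and every $\rho\in I$.
\begin{enumerate}
\item For any offsets, the exit rule maximizes $\rho M-L$. It has $1\le M\le2$
  and $\PR(\tau=1)\ge1/2$. Moreover,
  \begin{equation}\label{eq:occ}
    \beta^t\PR(X_t-\hat x_t=n,\ \tau>t)\le z^t(\delta_0Q_{b_1}\cdots Q_{b_t})_n,
    \qquad n\in S,
  \end{equation}
  with equality if all $|b_i|\le R+\Gamma+1$.
\item $\Lambda(\rho)=V(\delta_0)$ and
  $\Lambda^0(\rho)=\sum_tz^t\delta_0Q_0^tr$, and exit rules attain both values.
\item A dominated offset is never a maximizer in~\eqref{eq:bellman}.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The error $Z_t=X_t-\hat x_t$ moves from $e$ to $n$ with probability
$p(n+b_t-ae)$. This gives~\eqref{eq:occ}. From any state, the next error lies
in $S$ with probability at most $\bar p=s\gamma\bar q$. Take $\gamma$ so small
that, for all $\rho\in I$,
\[
  \bar p\le\tfrac12,\qquad 2\rho\bar p<d(K+1)-\rho,\qquad
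  2\rho\bar p\,s\bar q<\sigma .
\]
The first condition gives the bounds on $M$ and $\PR(\tau=1)$.

Fix the offsets and a finite horizon. The sensor earns $\rho-d(Z_t)$ at each
step before it stops. By backward induction, its optimal reward-to-go lies in
$[0,2\rho]$ on $S$ and is zero off $S$. Indeed, the expected reward after the
present step lies in $[0,2\rho\bar p]$. So continuing earns a positive amount,
at most $2\rho$, on $S$, and a negative amount off $S$. Letting the horizon
grow proves 1), and 2) follows.

For 3), each row of $zQ_b$ has sum at most $\bar p$. Hence
$0\le V(\nu)-\nu r\le2\rho\bar p\|\nu\|_1$ for $\nu\ge0$. If $b$ is dominated
by $b'$, then
\[
  V(\mu Q_b)\le\mu Q_br+2\rho\bar p\,s\bar q\|\mu\|_1<\mu Q_{b'}r\le V(\mu Q_{b'}).
\]
\end{IEEEproof}

Lemmas~\ref{lem:renewal} and~\ref{lem:matrix} give, for $\rho\in I$,
\begin{equation}\label{eq:inverse}
  C^*_\beta(\Lambda(\rho))=\rho-(1-\beta)\Lambda(\rho).
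\end{equation}
They also give the criterion that we shall use for hardness. Suppose that
\begin{equation}\label{eq:criterion}
  \Lambda^0(\rho)=\lambda,\qquad
  \Lambda(\rho)\begin{cases}
    =\lambda,&\text{if the instance has no solution},\\
    >\lambda,&\text{if it has one}.
  \end{cases}
\end{equation}
Then all the statements on costly communication in Definition~\ref{def:hard}
hold with $C_0=\rho-(1-\beta)\lambda$, and the threshold is $K+1$.

\subsection{Encoding a Post instance}

Let $\Pi_0=\operatorname{diag}(1,0,\dots,0)$, of size $8\times8$.

\begin{lemma}\label{lem:post}
From a Post instance and a rational $\varepsilon_0>0$, one can compute rational
$8\times8$ matrices $B_0,\dots,B_5$ within $\varepsilon_0$ of $\Pi_0$ with the
following properties. For an infinite word $w$ over $\{0,\dots,5\}$, let
$\chi_t(w)$ be the first entry of $(1,0,\dots,0)B_{w_1}\cdots B_{w_t}$.
\begin{enumerate}
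\item $\chi_t(00\dots)=1$ for all $t$.
\item If there is no solution, then $\chi_t(w)\le1$ for all $w$ and $t$.
\item If there is a solution, then some $w$ has $\chi_t(w)\ge1$ for all $t$,
  with strict inequality for some $t$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For a finite word $\mathsf w$ over $\{1,\dots,5\}$, read the two corresponding
concatenations as base-3 numbers $P$ and $P'$. The digits are $1$ and $2$, so
the concatenations agree exactly when $P=P'$. Put
\[
  x(\mathsf w)=\bigl(1,\,P,\,P',\,P^2,\,PP',\,P'^2,\,
  \IND\{\mathsf w\text{ is empty}\}\bigr).
\]
Appending a letter changes $P$ and $P'$ affinely. Hence there are integer
matrices $A_i$ with $x(\mathsf wi)=x(\mathsf w)A_i$. Choose the integer column
$y$ so that
\[
  x(\mathsf w)y=1-(P-P')^2-\IND\{\mathsf w\text{ is empty}\}.
\]
This number is positive exactly for solutions. It is zero for the empty word,
whose vector we call $x_0$. For $(\chi,u)\in\Q\times\Q^7$, define
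\[
  (\chi,u)B_0=(\chi+\varepsilon uy)\,(1,\varepsilon x_0),\qquad
  (\chi,u)B_i=(\chi,\varepsilon uA_i),\quad1\le i\le5 .
\]
Take a rational $\varepsilon>0$ so small that these matrices are within
$\varepsilon_0$ of $\Pi_0$, and that $\varepsilon\|A_i\|\le1$ and
$\varepsilon^2\|x_0\|\|y\|<1$ in the Frobenius norm.

Only the letter $0$ can change $\chi$, and its first occurrence does not. Each
later occurrence multiplies $\chi$ by
$1+\varepsilon^{|\mathsf w|+2}x(\mathsf w)y>0$, where $\mathsf w$ is the word
read since the previous $0$. This proves 1) and 2). For 3), take
$w=0\,\mathsf w\,00\dots$, where $\mathsf w$ is a solution.
\end{IEEEproof}

\section{Proofs of results for Model~A}\label{sec:uni}

\subsection{Writing matrices on the slopes of a trapezoid}

When $a$ is large, the rows of $Q_b$ read disjoint parts of the profile. We
store matrices on the slopes of a trapezoid, where small changes preserve
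unimodality. The two slopes cancel when the belief is even.

Let $\mathcal E$ be the space of even rows, of dimension $K+1$. Define an even
positive column $\ell$ by
\[
  \ell_0=1+Ka,\qquad
  \ell_e=1+(K+\tfrac12-|e|)a+\tfrac14\IND\{|e|=1\}\quad(e\ne0).
\]
Put $\kappa=\one\ell=s+K(K+1)a+\frac12$, and let $\Pi$ be the projection
$\mu\mapsto(\mu\ell/\kappa)\one$ of $\mathcal E$. Distances between linear maps
of $\mathcal E$ are measured in any fixed norm.

\begin{lemma}\label{lem:trap}
Let $m\ge1$ and $a\ge(2m-1)(2K+2)$, and let $I\subset(d(K),d(K+1))$ be a
compact interval. There are rationals $\varepsilon_1,\gamma>0$ and an integer
$H_0$ with the following property. Let $B_0,\dots,B_{m-1}$ be rational linear
maps of $\mathcal E$, within $\varepsilon_1$ of $\Pi$, with
$\delta_0B_i=\delta_0\Pi$. Then one can compute a symmetric unimodal pmf on
$[-H_0,H_0]$ such that, with $\theta=z\kappa<1$,
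\begin{equation}\label{eq:trap}
  \Lambda(\rho)=\rho+z\ell_0\max_w\sum_{t\ge0}\theta^t\,
  \one B_{w_1}\cdots B_{w_t}\,r,\qquad\rho\in I .
\end{equation}
The word $w$ is realized by the exit rule with offsets $b_1=0$ and
$b_{t+1}=(s+1)w_t$, for which
\[
  \delta_0Q_{b_1}\cdots Q_{b_{t+1}}=\ell_0\kappa^t\,\one B_{w_1}\cdots B_{w_t}.
\]
Every sequence of offsets that attains $\Lambda(\rho)$ satisfies
$|b_{t+1}|=(s+1)w_t$, $t\ge1$, for a maximizing word $w$.
\end{lemma}

\begin{IEEEproof}
\emph{The unperturbed profile.} Let $\mathcal W$ be the union of the windows
$i(s+1)+S$, $|i|<m$. Adjacent windows are separated by one point. Every
$y\in\mathcal W$ has $|y|\le(2m-1)(K+1)-1\le a/2-1$. Put
\begin{align*}
  h(x)&=\min\bigl\{Ka,\ \max\{0,(K+\tfrac12)a-|x|\}\bigr\},\\
  q^\circ(x)&=1+h(x)+\tfrac14\IND\{x\in(\mathcal W+a)\cup(\mathcal W-a)\},
\end{align*}
and let $Q^\circ_b$ be the matrices of $q^\circ$. For $|y|\le a/2$ we have
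$h(y)=Ka$,
\[
  h(y-ae)=(K+\tfrac12-|e|)a+y\operatorname{sgn}e\qquad(1\le|e|\le K),
\]
and $h(y-ae)=0$ for $|e|>K$. Thus
$q^\circ(y-ae)=\ell_e+y\operatorname{sgn}e$ for $y\in\mathcal W$ and $e\in S$.
Therefore
\begin{equation}\label{eq:base}
  \mu Q^\circ_{i(s+1)}=\kappa\,\mu\Pi,\qquad\mu\in\mathcal E,\ |i|<m .
\end{equation}
The same formulas give $\sum_{e\in\Z}h(x-ae)=K(K+1)a$ for every $x$.

We claim that $\sum_{e\in S}q^\circ(x-ae)\le\kappa-\frac12$ for
$x\notin\mathcal W$. If $x\notin\mathcal W+a\Z$, both terms $\frac14$ are
absent. If $x=y+aj$ with $y\in\mathcal W$ and $j\ne0$, one of the terms
$h(y\pm aK)\ge1$ is absent. This proves the claim. Now $b+S\subset\mathcal W$
only if $b$ is the center of a window. So every other offset satisfies
\[
  \one Q^\circ_br\le\one Q^\circ_0r-r_K/2 .
\]
By continuity, there are $\eta,\sigma>0$, valid for all $\rho\in I$, such that
these offsets are dominated whenever the profile is within $\eta$ of $q^\circ$
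and the belief is $\eta$-close to $\one$.

\emph{The perturbation.} Let $\Delta_i$ be the matrix whose row $e$ is
$\frac\kappa2(\delta_e+\delta_{-e})(B_i-\Pi)$. It is even in each index, and
its row $0$ vanishes. Obtain $q$ from $q^\circ$ by adding $\Delta_{|i|}(e,n)$
at the point $n+i(s+1)-ae$, for all $e,n\in S$ and $|i|<m$. These points are
distinct, and $q$ is even. By~\eqref{eq:base},
\begin{equation}\label{eq:realize}
  \mu Q_{\pm i(s+1)}=\kappa\,\mu B_i,\qquad\mu\in\mathcal E,\ 0\le i<m .
\end{equation}
The profile $q$ differs from $1+h$ only where
$a/2+1\le|x|\le(K+\frac12)a-1$. At such a point, $h$ differs by exactly $1$
from its value at either neighbor. For small $\varepsilon_1$ we have
$|q-1-h|\le\frac12$, so $q$ is unimodal, with maximum $\ell_0$.

Decrease $\varepsilon_1$ so that $q$ is within $\eta$ of $q^\circ$ and $\mu B_i$
is $\eta$-close to $\one$ for every even belief $\mu$. This is possible because
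$\mu\ell\ge\|\mu\|_1$. Choose $\gamma$ by Lemma~\ref{lem:matrix}, with
$R=(K+1)a$, $\bar q=\ell_0$ and $q_\infty=1$. Then
$\theta\le s\gamma\ell_0\le\frac12$. Neither $\gamma$ nor the bound on the
support depends on the $B_i$.

\emph{The optimal offsets.} At the first step, $\delta_0Q_b\le\ell_0\one$, with
equality for $b=0$. Since $V$ is strictly increasing, every optimal first
offset produces the belief $\ell_0\one$. By induction, using
Lemma~\ref{lem:matrix} and~\eqref{eq:realize}, every later belief along an
optimal sequence is even and $\eta$-close to $\one$, and every later offset is
the center of a window. The assertions now follow from~\eqref{eq:V}
and~\eqref{eq:realize}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:uni}}

Take $K=9$ and $m=6$, so that $(2m-1)(2K+2)=220$. Fix a rational
$\rho\in(d(9),d(10))$. Since $\dim\mathcal E=10$, there is a rational
7-dimensional subspace $\mathcal U\subset\mathcal E$ on which
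$u\ell=u\one^\top=u\dd=0$. Evaluating the last two functionals on $\delta_0$
and $\one$ shows that
\[
  \mathcal E=\R\delta_0\oplus\R\one\oplus\mathcal U .
\]
Identify $\R\one\oplus\mathcal U$ with $\R^8$ by a rational basis that starts
with $\one$. On this subspace $\Pi$ has matrix $\Pi_0$. Take the matrices of
Lemma~\ref{lem:post}, with $\varepsilon_0$ small enough, and extend them by
$\delta_0B_i=\delta_0\Pi$. Apply Lemma~\ref{lem:trap}.

\subsubsection{Costly communication}
Since $ur=0$ on $\mathcal U$, equation~\eqref{eq:trap} becomes
\[
  \Lambda(\rho)=\rho+z\ell_0(\one r)\max_w\sum_{t\ge0}\theta^t\chi_t(w).
\]
The word $00\dots$ has all offsets zero. By Lemma~\ref{lem:post},
condition~\eqref{eq:criterion} holds with
$\lambda=\rho+z\ell_0(\one r)/(1-\theta)$, which does not depend on the
instance.

\subsubsection{Constrained communication}
Let $\bar d=\one\dd/s$. The exit rule of a word $w$ has
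\[
  M=1+z\ell_0s\sum_t\theta^t\chi_t(w),\qquad L=\bar d\,(M-1).
\]
Its point $(N_\beta,D_\beta)$ therefore lies on the line $D=\bar d(\beta-N)$.
Let $(\alpha,D_0)$ be the point of the word $00\dots$. It does not depend on
the instance, $0<\alpha<1$, and $D_0+\lambda\alpha=C_0$. If there is no
solution, every strategy with $N_\beta\le\alpha$ has
$D_\beta\ge C_0-\lambda\alpha$. Hence $D^*_\beta(\alpha)=D_0$.

If there is a solution, some word has a larger $M$, and so gives a point of the
line with $N<\alpha$. Next, use $g^*$ and transmit whenever the prediction is
wrong. This rule has a smaller $M$ than the word $00\dots$, so its rate exceeds
$\alpha$. Its point $(\beta-\beta p(0),0)$ is strictly below the line. The
mixture of these two strategies that has rate $\alpha$ has distortion less than
$D_0$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:dense}}

Take $K=4$ and $m=2$, so that $(2m-1)(2K+2)=30$. Let $I\subset(d(4),d(5))$ be a
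nondegenerate compact interval. Put $\bar d=\one\dd/s$ and
$\dd'=\dd-\bar d\,\one^\top$. The even column $\dd'$ is nonzero and has
$\one\dd'=0$, so it is not a multiple of $\ell$. The space
$\{u\in\mathcal E:u\ell=0\}$ has dimension four and meets the span of
$\delta_0$ and $\one$ in a line. We can therefore choose rational vectors
$v,u_1,u_2$ in it such that $v\dd'\ne0$ and $\delta_0,\one,v,u_1,u_2$ is a
basis of $\mathcal E$.

Let $\cos\psi=3/5$ and $\sin\psi=4/5$. Then $\psi/\pi$ is irrational, because
$2\cos\psi$ is not an algebraic integer. For a small rational $\varepsilon>0$,
put $\mu^*=\one-\varepsilon u_1$. For $i\in\{0,1\}$, define
$\delta_0B_i=\delta_0\Pi$, $\mu^*B_i=\mu^*$, $vB_i=0$, and
\begin{align*}
  u_1B_i&=\varepsilon(u_1\cos\psi+u_2\sin\psi)+(-1)^i\varepsilon\mu^*,\\
  u_2B_i&=\varepsilon(-u_1\sin\psi+u_2\cos\psi)+(-1)^i\varepsilon v .
\end{align*}
Both maps tend to $\Pi$ as $\varepsilon\to0$, so Lemma~\ref{lem:trap} applies.

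Start from $\one=\mu^*+\varepsilon u_1$. After any $t$ letters, the component
along $u_1,u_2$ is $\varepsilon^{t+1}(u_1\cos t\psi+u_2\sin t\psi)$. The next
letter adds
\[
  (-1)^{w_{t+1}}\varepsilon^{t+2}(\mu^*\cos t\psi+v\sin t\psi).
\]
The first summand persists forever and the second lasts for one step. Thus each
letter controls the sign of one separate term in~\eqref{eq:trap}. With
$h_1(\rho)=\mu^*r/(1-\theta)$ and $h_2(\rho)=vr$, we obtain
\begin{equation}\label{eq:dense}
  \Lambda(\rho)=h_0(\rho)+z\ell_0\theta\varepsilon^2\sum_{t\ge0}
  (\theta\varepsilon)^t\bigl|h_1(\rho)\cos t\psi+h_2(\rho)\sin t\psi\bigr|,
\end{equation}
where $h_0$, $h_1$ and $h_2$ are affine. We have $\one r=s(\rho-\bar d)$ and
$vr=(v\one^\top)(\rho-\bar d)-v\dd'$. Hence, for small $\varepsilon$, the
functions $h_1$ and $h_2$ are linearly independent, and $h_1>0$ on $I$.

\subsubsection{Proof of Part 1)}
The ratio $h_2/h_1$ is continuous and strictly monotone on $I$, and the numbers
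$-\cot t\psi$, $t\ge1$, are dense in $\R$. So the zeros of the summands
in~\eqref{eq:dense} are dense in $I$. Each summand is convex and has a corner
at its zero. Hence $\Lambda$ has a corner at each such interior point of $I$.
The slopes of $\Lambda$ lie in $[1,2]$, because $1\le M\le2$.
By~\eqref{eq:inverse}, the corners of $C^*_\beta$ are dense in the interval
$\Lambda(I)$.

\subsubsection{Proof of Part 2)}
Let the $t$-th summand vanish at $\rho\in I$. Two maximizing words that differ
only in $w_{t+1}$ give two optimal strategies at the price
$\lambda=\Lambda(\rho)$. Their values $\rho M-L$ differ by a nonconstant affine
function of $\rho$. So they have different $M$, and hence different rates. Both
rates lie in $[\beta/4,1)$, since $N_\beta=\EXP[\beta^\tau]/M$,
$\PR(\tau=1)\ge\frac12$, and $1<M\le2$. Between these rates, mixtures attain
the lower bound $D^*_\beta(\alpha)\ge C^*_\beta(\lambda)-\lambda\alpha$. This
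gives a linear piece of slope $-\lambda$ for infinitely many values of
$\lambda$.

\subsubsection{Proof of Part 3)}
By~\eqref{eq:cost} and~\eqref{eq:inverse}, a renewal strategy is optimal at the
price $\Lambda(\rho)$ exactly when its cycle rule attains $\Lambda(\rho)$. Such
a rule exists by Lemma~\ref{lem:matrix}. By Lemma~\ref{lem:trap}, its offsets
satisfy $b_{t+2}=0$ when $h_1(\rho)\cos t\psi+h_2(\rho)\sin t\psi$ is positive,
and $|b_{t+2}|=s+1$ when it is negative. Since $\psi/\pi$ is irrational, both
signs occur infinitely often along every arithmetic progression. So the offsets
are not eventually periodic. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:sym}}\label{sec:sym}

For small $a$, the rows of $Q_b$ overlap, and one offset can no longer store an
arbitrary matrix. We instead force the receiver through a fixed round of
offsets. Only one step in each round offers a choice. The other steps compress
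the belief to eight coordinates, on which that choice acts as we wish.

\subsection{A forced round of matrices}

Choose $K\ge64a$ such that $s=2K+1$ is prime, and fix a rational
$\rho\in(d(K),d(K+1))$. Let $\TT$ be the space of real matrices of the form
$F(e,n)=\phi(n-ae)$, $e,n\in S$. Since $a<s$, the argument $n-ae$ takes every
integer value in $[-\Gamma,\Gamma]$. We call $\phi$ the \emph{symbol} of $F$.
For $a=1$, these are the Toeplitz matrices.

\begin{lemma}\label{lem:round}
There is an integer $k$ with the following property. For every $\eta>0$, there
are rational matrices $F_0,\dots,F_k\in\TT$ within $\eta$ of $J$, and positive
rational rows $\nu_0,\dots,\nu_k$ within $\eta$ of $\one$, such that, with
$\nu_{-1}=\nu_k$:
\begin{enumerate}
\item[(a)] $F_0=v\nu_0$ for a positive column $v$, and $\nu_{i-1}F_i$ is a
  positive multiple of $\nu_i$ for each $i$;
\item[(b)] in the list $F_0,\dots,F_k,\tilde F_0,\dots,\tilde F_k$, the entry
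  $F_i$ is the unique maximizer of $F\mapsto\nu_{i-1}Fr$;
\item[(c)] $F_1\cdots F_k=\Psi\Phi$ for rational matrices $\Psi$ and $\Phi$ of
  sizes $s\times8$ and $8\times s$, and
  $\Delta\mapsto(\Phi\Delta\Psi,\Phi\Delta r)$ maps $\TT$ onto
  $\R^{8\times8}\times\R^8$.
\end{enumerate}
\end{lemma}
The Appendix contains the proof.

\subsection{The profile}

Since $\one r<s\rho$, we may choose a rational $\zeta>1$ with
\begin{equation}\label{eq:zeta}
  \zeta\,(s\,\one r-r_K)<s\,\one r,\qquad \zeta\,\one r<s\rho .
\end{equation}
The second inequality implies $\zeta<s$. On the nonnegative integers, the
profile consists of the following pieces, in fixed positions and separated by
runs of more than $2\Gamma$ zeros:
\begin{itemize}
\item an \emph{atom} $q(0)=q_0$;
\item a \emph{starting block} $q(b^*+n)=\zeta\,(\nu_0)_n$, $n\in S$;
\item a \emph{matrix block} $q(b_F+x)=\phi(x)$, $|x|\le\Gamma$, for each matrix
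  $F$, with symbol $\phi$, in the list
  \[
    F_1,\dots,F_k,\ F_0+\Delta_0,\dots,F_0+\Delta_5 ;
  \]
\item a \emph{tail} on which $q=1/2$.
\end{itemize}
Extend $q$ evenly. The number $q_0$ and the matrices $\Delta_i\in\TT$ are
chosen below. Each $Q_b$ reads at most one piece. In particular, $Q_{b_F}=F$
and $Q_{-b_F}=\tilde F$.

\subsubsection{Excluding unintended offsets}
Let $q^\circ$ be the profile with this layout in which all the matrices are
$J$, $\nu_0=\one$, and $q_0=\zeta\one r/\rho$. Let $Q_b^\circ$ be its matrices.

At the belief $\delta_0$, we have $\delta_0Q^\circ_br=\zeta\one r$ for
$b\in\{0,\pm b^*\}$. Every other offset gives strictly less. A shifted atom
gives at most $q_0r_1$, a shifted starting block gives at most
$\zeta(\one r-r_K)$, and the remaining pieces give at most $\one r$.

At the belief $\one$, we have $\one Q^\circ_br=s\,\one r$ for $b=\pm b_F$.
Again, every other offset gives strictly less. A shifted matrix block leaves a
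zero in $Q^\circ_b$, and so loses at least $r_K$. The starting block has width
$s<2\Gamma+1$, and so gives at most $\zeta(s\,\one r-r_K)$. The atom puts at
most one nonzero entry in each column, and so gives at most $q_0\one r$. Both
amounts are less than $s\,\one r$ by~\eqref{eq:zeta}. The tail gives at most
$s\,\one r/2$.

These are finitely many strict inequalities. Hence there are $\eta_1\in(0,1)$
and $\sigma>0$ such that every profile with this layout that is within $\eta_1$
of $q^\circ$ has the following properties.
\begin{enumerate}
\item[(P1)] At $\delta_0$, every offset other than $0$ and $\pm b^*$ is
  dominated.
\item[(P2)] At a belief that is $\eta_1$-close to $\one$, every offset other
  than the $\pm b_F$ is dominated.
\end{enumerate}

\subsubsection{Forcing the order}
Apply Lemma~\ref{lem:round} with $\eta=\eta_1/(2s)$. By (b) and (P2), we may
decrease $\sigma$ and choose $\eta_2\in(0,\eta)$ so that the following holds
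whenever the $\Delta_i$ are within $\eta_2$ of zero.
\begin{enumerate}
\item[(P3)] At a belief that is $\eta_2$-close to $\nu_{i-1}$, $1\le i\le k$,
  every offset except $b_{F_i}$ is dominated. At a belief that is
  $\eta_2$-close to $\nu_k$, every offset except the six centers
  $b_{F_0+\Delta_0},\dots,b_{F_0+\Delta_5}$ is dominated.
\end{enumerate}
Since $v>0$, we have $\mu(F_0+\Delta)=(\mu v)(\nu_0+O(\|\Delta\|))$, uniformly
over all beliefs $\mu$. So there is $\eta_3\in(0,\eta_2)$ with the following
property.
\begin{enumerate}
\item[(P4)] If $\Delta$ is within $\eta_3$ of zero, then
  $\mu(F_0+\Delta)F_1\cdots F_i$ is $\eta_2$-close to $\nu_i$ for every belief
  $\mu$ and every $0\le i\le k$.
\end{enumerate}
In particular, deviations do not accumulate from round to round.

\subsubsection{Choosing the scale and the atom}
Define
\begin{gather*}
  r^+=\sum_{i=0}^kz^iF_1\cdots F_i\,r,\qquad
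  \kappa=\nu_0\Psi\Phi v>0,\qquad \theta=\kappa z^{k+1},\\
  \lambda=\rho+\frac{z\zeta\,\nu_0r^+}{1-\theta},\qquad
  q_0=\frac{\zeta\,\nu_0r^+}{(1-\theta)\lambda}.
\end{gather*}
These choices give $\lambda=\rho+zq_0\lambda$, that is,
\begin{equation}\label{eq:tie}
  \rho/(1-zq_0)=\lambda .
\end{equation}
As $\gamma\to0$, we have $r^+\to r$, $\theta\to0$, and
$q_0\to\zeta\nu_0r/\rho$. By~\eqref{eq:zeta}, the last limit is within
$s\eta=\eta_1/2$ of $q^\circ(0)$. Fix a rational $\gamma$ so small that:
\begin{itemize}
\item $\theta<1$ and $q_0$ is within $\eta_1$ of $q^\circ(0)$;
\item Lemma~\ref{lem:matrix} applies, with $\bar q=s+1$ and $q_\infty=1/2$;
\item $\Delta\mapsto(\Phi\Delta\Psi,\Phi\Delta r^+)$ is still surjective;
\item the pmf is within total variation distance $\epsilon$ of the uniform law
  on $\{-H,\dots,H\}$.
\end{itemize}
The last requirement can be met because $p=\gamma/2$ at all but $2R+3$ points
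of that interval, and $p\le\gamma\bar q$ at those points. Nothing chosen so far
depends on the Post instance.

\subsubsection{Inserting the instance}
Give the rows in $\Q^8$ a basis that consists of $\xi_0=\nu_0\Psi$ followed by
a basis of $\{\xi:\xi\Phi v=0\}$. This is possible because
$\xi_0\Phi v=\kappa\neq0$. In this basis, $\Phi F_0\Psi=(\Phi v)\xi_0$ has
matrix $\kappa\Pi_0$, and $\xi\Phi v$ is $\kappa$ times the first coordinate of
$\xi$.

Take the $B_i$ of Lemma~\ref{lem:post}, as maps written in this basis. A fixed
rational right inverse of the surjection above gives rational $\Delta_i\in\TT$
with
\begin{equation}\label{eq:insert}
  \Phi(F_0+\Delta_i)\Psi=\kappa B_i,\qquad\Phi\Delta_ir^+=0 .
\end{equation}
For a sufficiently small fixed $\varepsilon_0$, the $\Delta_i$ are within
$\eta_3$ of zero. The profile is then nonnegative and within $\eta_1$ of
$q^\circ$. This completes the algorithm that computes $p$.

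\subsection{Costly communication}

Consider an optimal sequence of offsets from the belief $\nu_0$. By
Lemma~\ref{lem:matrix}, (P3) and (P4), it applies the matrices
\[
  F_1,\dots,F_k,\quad F_0+\Delta_{w_1},\ F_1,\dots,F_k,\quad
  F_0+\Delta_{w_2},\ \dots
\]
for some word $w$. Group the terms of~\eqref{eq:V} into rounds of $k+1$ terms,
numbered from $0$. Round $0$ contributes $\nu_0r^+$ and ends at the belief
$\xi_0\Phi$. By~\eqref{eq:insert}, round $t$ ends at $\xi_t\Phi$, where
$\xi_t=\kappa^t\xi_0B_{w_1}\cdots B_{w_t}$. Round $t+1$ then contributes
\[
  z^{(k+1)(t+1)}\xi_t\Phi(F_0+\Delta_{w_{t+1}})r^+
  =z^{(k+1)(t+1)}(\xi_t\Phi v)(\nu_0r^+)
  =\theta^{t+1}\chi_t(w)\,\nu_0r^+ .
\]
Hence
\[
  V(\nu_0)=\nu_0r^+\Bigl(1+\max_w\sum_{t\ge0}\theta^{t+1}\chi_t(w)\Bigr).
\]
By Lemma~\ref{lem:post}, $\rho+z\zeta V(\nu_0)$ equals $\lambda$ if the instance
has no solution, and exceeds $\lambda$ if it has one.

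At $\delta_0$, property (P1) leaves the offsets $0$ and $\pm b^*$. They produce
the beliefs $q_0\delta_0$, $\zeta\nu_0$ and $\zeta\tilde\nu_0$. Thus
$V(\delta_0)=\rho+z\max\{q_0V(\delta_0),\zeta V(\nu_0)\}$.
Using~\eqref{eq:tie}, we get
\[
  \Lambda^0(\rho)=\frac{\rho}{1-zq_0}=\lambda,\qquad
  \Lambda(\rho)=\max\{\lambda,\ \rho+z\zeta V(\nu_0)\}.
\]
This proves~\eqref{eq:criterion}.

\subsection{Constrained communication}

For every instance, two exit rules have $\rho M-L=\lambda$, and hence lie on
the line $D+\lambda N=C_0$. The first has all offsets zero, and its distortion
is zero. The second begins with $b^*$ and follows the word $00\dots$. It has
$L\ge z\zeta\nu_0\dd$ and $M\le2$, so its distortion is at least
$z\zeta\nu_0\dd/2$. Put
\[
  D_0=z\zeta\,\nu_0\dd/4,\qquad\alpha=(C_0-D_0)/\lambda .
\]
The point $(\alpha,D_0)$ does not depend on the instance, and it lies strictly
between the points of the two rules. So $\alpha\in(0,1)$, and a mixture
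achieves $(\alpha,D_0)$.

If there is no solution, no strategy lies below the line, and
$D^*_\beta(\alpha)=D_0$. If there is a solution, some renewal strategy lies
strictly below the line. Either its rate is $\alpha$, or it can be mixed with
one of the two rules to give rate $\alpha$. The resulting point is still
strictly below the line, so $D^*_\beta(\alpha)<D_0$. \hfill\IEEEQED

\section{Conclusion}

For a random walk on the integers with squared error, symmetric unimodal steps
lead to the explicit formulas of~\cite{CM}. We have shown that symmetric steps
arbitrarily close to uniform ones, in total variation, lead to an undecidable
problem. When the gain is large, unimodality itself gives no protection. In all
our constructions the sensor merely compares an error with a threshold. The
whole difficulty lies in what the receiver should infer from a long silence.

Two cases remain open. One is the decidability of Model~A for $2\le|a|<220$. We
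have not tried to optimize the constant, but Lemma~\ref{lem:trap} needs several
disjoint windows modulo $a$ and cannot reach $a=2$. The other is the
real-valued model with a symmetric density that is not unimodal.

\appendix[Proof of Lemma~\ref{lem:round}]

For a row or column $u$, write $u[\xi]=\sum_{n\in S}u_n\xi^n$. We first prove
two facts about $\TT$.

\begin{lemma}\label{lem:interp}
Let the rows $\nu,\nu'$ be sufficiently near $\one$, and let the column $y$ be
sufficiently near $Jr$. Then there is $F\in\TT$ such that $Fr=y$ and $\nu F$ is
a positive multiple of $\nu'$. It can be chosen so that $F\to J$ as
$(\nu,\nu',y)\to(\one,\one,Jr)$.
\end{lemma}

\begin{IEEEproof}
The linear map $\Theta_\nu\colon F\mapsto(\nu F,Fr)$ takes $\TT$ into the
hyperplane $\{(\mu,y):\mu r=\nu y\}$, of dimension $2s-1$. We claim that
$\Theta_{\one}$ has rank $2s-1$.

Suppose that a column $u$ and a row $u'$ satisfy $\one Fu+u'Fr=0$ for all
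$F\in\TT$. The symbols $\phi(x)=\xi^x$ give the Laurent polynomial identity
\[
  \one[\xi^{-a}]\,u[\xi]+u'[\xi^{-a}]\,r[\xi]=0 .
\]
Let $\xi$ run through the primitive $s$-th roots of unity. Since $s>a$ is
prime, so does $\xi^{-a}$, and $\one[\xi^{-a}]=0$. On the other hand,
$r[\xi]\ne0$. Indeed, $1+\xi+\dots+\xi^{s-1}$ is irreducible over $\Q$, and the
$s$ entries of $r$ are rational and not all equal. So $u'[\cdot]$ vanishes at
all primitive $s$-th roots of unity, which means that $u'=c\one$ for some $c$.
The identity then gives $u=-cr$. Thus the image of $\Theta_{\one}$ has
codimension one in $\R^{2s}$, as claimed.

Choose a subspace of $\TT$ of dimension $2s-1$ on which $\Theta_{\one}$ is
injective. For $\nu$ near $\one$, the map $\Theta_\nu$ takes this subspace
bijectively onto its hyperplane, with a uniformly bounded inverse. The vector
\[
  \Bigl(\frac{\nu y}{\nu'r}\,\nu',\ y\Bigr)-\Theta_\nu(J)
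\]
lies in that hyperplane and tends to zero. Add its preimage to $J$.
\end{IEEEproof}

\begin{lemma}\label{lem:proj}
For $E\subset S$, the diagonal matrix $P_E$ with entries $\IND\{e\in E\}$ is a
nonempty product of matrices in $\TT$.
\end{lemma}

\begin{IEEEproof}
Identify $S$ with $\Z/s\Z$. The matrix of the permutation $e\mapsto ae+c$
belongs to $\TT$; its symbol is $\IND\{x\equiv c\bmod s\}$. The products of
these permutations form a finite group, which contains all the translations.

Choose $c$ so that the permutation sends $-K$ to $K$. The position $(-K,K)$ is
the only one with $n-ae=\Gamma$, so setting that entry to zero keeps the matrix
in $\TT$. Multiplying on the right by the inverse permutation gives
$P_{S\setminus\{-K\}}$. Conjugating by translations gives every
$P_{S\setminus\{e\}}$. Products of these and the identity give every $P_E$.
\end{IEEEproof}

Let $E=\{0,8,\dots,56\}$ and $E'=\{0,1,\dots,7\}$. By Lemma~\ref{lem:proj},
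there are $j\ge2$ and $k>j$ such that $P_{E'}$ is a product of $j-1$ matrices
in $\TT$ and $P_E$ is a product of $k-j$ of them. These integers do not depend
on $\eta$.

\subsection*{Properties (a) and (b) with real entries}

Let $G=\mathrm{Id}+J$ and define
\[
  y(\nu)=c_0\,G\nu^\top/\sqrt{\nu G\nu^\top},
\]
where $c_0>0$ is chosen so that $y(\one)=Jr$. By the Cauchy--Schwarz
inequality, $\nu\,y(\nu)>\nu\,y(\nu')$ unless $\nu'$ is a positive multiple of
$\nu$. Also, $Fr=y(\nu)$ implies $\tilde Fr=y(\tilde\nu)$. So (b) holds if
$F_ir=y(\nu_{i-1})$ for all $i$ and no two of the $2k+2$ rows
$\nu_i,\tilde\nu_i$ are proportional.

For a small $\omega>0$, put
\begin{align*}
  \nu_0&=\bigl((1+\omega)^n\bigr)_n,&
  \nu_k&=(s+1)\bigl((1+\omega)^{-an}\bigr)_nG^{-1},\\
  \nu_j&=\bigl((1+2\omega)^n\bigr)_n,&
  \nu_{j-1}&=(s+1)\bigl((1+2\omega)^{-an}\bigr)_nG^{-1}.
\end{align*}
The matrix $G^{-1}$ divides $\one$ by $s+1$ and fixes rows with zero sum. So
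these four rows have entries $1+c\,\omega n+O(\omega^2)$, with
\[
  c\in\{1,\ 2,\ -a(s+1),\ -2a(s+1)\}.
\]
These values and their negatives are distinct. For small $\omega$, no two of
the four rows and their reflections are therefore proportional. Choose the
remaining $\nu_i$ within $\omega$ of $\one$ so as to preserve this property.

Let $F_0$ and $F_j$ have symbols proportional to $(1+\omega)^x$ and
$(1+2\omega)^x$. They have rank one, with rows proportional to $\nu_0$ and
$\nu_j$. Their columns are proportional to $G\nu_k^\top$ and $G\nu_{j-1}^\top$.
So we can scale them to get $F_0r=y(\nu_k)$ and $F_jr=y(\nu_{j-1})$, and the
scale factors tend to $1$ as $\omega\to0$. For each other $i$, obtain $F_i$
from Lemma~\ref{lem:interp}, with the data
$(\nu_{i-1},\nu_i,y(\nu_{i-1}))$. Then (a) and (b) hold. For small $\omega$,
all the matrices and rows are positive and within $\eta/2$ of $J$ and $\one$.

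\subsection*{Rationality and property (c)}

The inequalities in (b) are strict. So (a), (b) and the bounds involving $\eta$
survive small changes of the $F_i$ that keep $F_0$ of rank one. After such a
change, we let $\nu_0$ be the correspondingly perturbed row of $F_0$, and we
let $\nu_i$ be a suitable rational multiple of $\nu_0F_1\cdots F_i$.

First give $F_0$ a nearby symbol $c\,\omega_0^x$, with $c$ and $\omega_0$
rational. Next give $F_j$ a nearby symbol $\sum_{l=1}^8c_l\omega_l^x$, with
positive rationals $c_l$ and distinct rationals $\omega_l$ near $1+2\omega$.
Then $F_j=\Psi_0\Phi_0$, where $\Psi_0(e,l)=c_l\omega_l^{-ae}$ and
$\Phi_0(l,n)=\omega_l^n$. Put
\[
  \Psi=F_1\cdots F_{j-1}\Psi_0,\qquad\Phi=\Phi_0F_{j+1}\cdots F_k .
\]
The map in (c) is surjective exactly when one of its $72\times72$ minors is
nonzero. These minors are polynomials in the symbols of the $F_i$,
$i\notin\{0,j\}$. A nonzero polynomial is nonzero at some rational point of
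every nonempty open set. It therefore suffices to prove surjectivity for
\emph{one} choice of these matrices, which need not be near $J$.

Choose them so that $\Psi=P_{E'}\Psi_0$ and $\Phi=\Phi_0P_E$. The columns of
$\Phi_0$ indexed by $E$ form a Vandermonde matrix with the distinct nodes
$\omega_l^8$. Up to scaling, the rows of $\Psi_0$ indexed by $E'$ form one with
the distinct nodes $\omega_l^{-a}$. Both are invertible. So surjectivity is
equivalent to linear independence on $\TT$ of the $72$ functionals
\[
  \Delta(e,n)\quad(e\in E,\ n\in E'),\qquad(\Delta r)_e\quad(e\in E).
\]
Evaluating a linear relation among them at the symbols $\xi^x$ gives
\[
  \sum_{e\in E,\,n\in E'}c_{en}\,\xi^{n-ae}
  +r[\xi]\sum_{e\in E}c'_e\,\xi^{-ae}=0 .
\]
The exponents of the first sum lie in $[-56a,7]$, an interval of length less
than $2K$. If some $c'_e$ were nonzero, the highest and lowest exponents of the
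second term would differ by at least $2K$, because $r_{\pm K}>0$. Hence all the
$c'_e$ vanish. The exponents $n-ae$ in the first sum are distinct, so all the
$c_{en}$ vanish as well. This proves (c). \hfill\IEEEQED

\end{document}
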